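# A Gap Between the Minimax Rates of Bounded and Unbounded Differential Privacy for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that *bounded* differential privacy (DP), which hides the value of an entry, and *unbounded* DP, which hides its presence, have different minimax rates in a classical estimation problem. The data are an ordered sequence of $n$ observations from a stationary Gaussian process whose spectral density takes values in $[1/2,2]$ and has Sobolev smoothness $\beta>1/2$. For $1/n\le\epsilon\le1$, the minimax integrated squared error under unbounded $\epsilon$-DP is of order
$$n^{-2\beta/(2\beta+1)}+(n\epsilon)^{-4\beta/(2\beta+3)}.$$
Under bounded $\epsilon$-DP the second term is $(n\epsilon)^{-2\beta/(\beta+1)}$, up to logarithmic factors. The rates agree for fixed $\epsilon$, and differ by a power of $n$ when $\epsilon=n^{-c}$ with $(2\beta-1)/(4\beta+2)<c<1$. This answers a question of Awan, Barrientos and Ju. For $\beta>1$, both rates persist up to logarithmic factors under $(\epsilon,\delta)$-DP with $\delta\le\epsilon$. For $\beta\ge1$ we also determine the rates at a single frequency, up to logarithmic factors, and find a gap at every frequency except zero. The main tool is a new transportation inequality for Gaussian measures in edit distance.

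## 1 Introduction

Differential privacy (Dwork et al., 2006) limits how much the output of a mechanism can change between neighboring datasets. In bounded DP a neighbor is obtained by replacing an entry, and in unbounded DP by inserting or deleting one. Statistical theory usually adopts the first convention, while deployed systems often adopt the second. It therefore matters whether optimal rates carry over from one to the other.

Awan, Barrientos and Ju (2024) developed inference under unbounded DP, treating a database as an ordered sequence of unknown length. They close by asking whether the two frameworks have the same minimax rates or whether there is a gap. The available evidence points to equality. Kulesza et al. (2024) show that even the optimal constants agree for a bounded mean. Kamath et al. (2023) give a generic reduction from unknown to known sample size for independent data. For streams, Andersson et al. (2026) study insertions that displace later items, and find that continual counting needs new mechanisms but admits error of the same order.

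This paper shows that a gap appears once the order of the entries carries information, even when the process is stationary, Gaussian and of short memory. We consider spectral density estimation, whose private theory has been developed in the local model (Kroll, 2024; Issartel and Roueff, 2026). Our contributions are as follows:

- We determine the minimax integrated squared error under unbounded $\epsilon$-DP up to constants, and under bounded $\epsilon$-DP up to logarithmic factors, for smoothness $\beta>1/2$. The privacy terms have different exponents.
- For $\beta>1$, we show that allowing any $\delta\le\epsilon$ changes neither exponent.
- For $\beta\ge1$, we determine the pointwise rates up to logarithmic factors. The frameworks agree at frequency zero, and their privacy terms differ at every other frequency.
- We prove that the edit distance needed to remove a small oscillating mean from white noise is almost independent of the dimension. This is the source of the separation.

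**Organization:** Section 2 gives the background and states the problem. Section 3 presents the rates, and Section 4 the transportation inequalities. Section 5 discusses what remains open. Proofs are in Appendix A.

## 2 Preliminaries and problem setup

### 2.1 Differential privacy

A dataset is a finite sequence of real numbers. Let $d_B$ be the Hamming distance between sequences of equal length. Let $d_U(x,x')$ be the least number of single insertions and deletions that turn $x$ into $x'$. Then $d_U\le2d_B$.

**Definition 2.1** (Dwork et al., 2006). A mechanism $M$ is $(\epsilon,\delta)$-DP for the metric $d$ if
$$P(M(x)\in A)\le e^\epsilon P(M(x')\in A)+\delta$$
for all measurable $A$ and all $x,x'$ with $d(x,x')\le1$. The choice $d_B$ gives bounded DP, and $d_U$ gives unbounded DP. When $\delta=0$ we write $\epsilon$-DP.

Throughout, $n\ge2$, $1/n\le\epsilon\le1$ and $0\le\delta\le\epsilon$. Neighboring outputs are within $1-e^{-\epsilon}+\delta$ in total variation, so
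$$\mathrm{TV}(M(x),M(x'))\le2\epsilon\,d(x,x').\tag{1}$$

### 2.2 Asymptotics and distances

Put $\ell=\log(en)$. We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le C\ell^Cb$. The two-sided versions are $\asymp$ and $\approx$. Constants may depend on the function class below and on a fixed frequency, but never on $n$, $\epsilon$ or $\delta$. The Euclidean norm is $|\cdot|$. Function norms $\|\cdot\|_p$ use the uniform probability measure on $[-\pi,\pi]$, and $\|\cdot\|=\|\cdot\|_2$.

For distributions on $\mathbb R^n$ and $\bullet\in\{B,U\}$, define
$$W_\bullet(P,Q)=\sup\{\mathbb E_PF-\mathbb E_QF:\ F\text{ measurable and 1-Lipschitz for }d_\bullet\}.$$
These are unnormalized finite-sample versions of Ornstein's $\bar d$ distance and Feldman's (1976) $\bar f$ distance. We have $W_U\le2W_B$. Marton's (1986) inequality states that
$$W_B(P,Q)\le\sqrt{n\,\mathrm{KL}(P\|Q)/2}$$
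whenever $Q$ is a product measure. We also use the bound $\mathrm{KL}(N(m,I+\Gamma)\|N(m,I))\le\|\Gamma\|_F^2/2$, valid when $\|\Gamma\|_{\rm op}\le1/2$.

### 2.3 Problem setup

Let $P_f$ be the law of $X=(X_1,\dots,X_n)$ from a centered stationary Gaussian process with autocovariances $\gamma_k$ and spectral density $f(\lambda)=\sum_{k\in\mathbb Z}\gamma_ke^{ik\lambda}$. Thus $P_1$ is white noise. Fix $\beta>1/2$ and $\rho>0$, and let
$$\mathcal F=\Big\{f:\ \tfrac12\le f\le2,\ \ \sum_k|k|^{2\beta}\gamma_k^2\le\rho^2\Big\}.$$
By Section 2.2, if $\|g\|_\infty\le1/2$ then
$$\mathrm{KL}(P_{1+g}\|P_1)\le n\|g\|^2/2,\qquad W_B(P_{1+g},P_1)\le n\|g\|/2.\tag{2}$$

**Problem of Interest:** For $\bullet\in\{B,U\}$, determine
$$R_\bullet(n,\epsilon,\delta)=\inf_M\sup_{f\in\mathcal F}\mathbb E\|M(X)-f\|^2,$$
where $M$ ranges over all $(\epsilon,\delta)$-DP mechanisms for $d_\bullet$. The pointwise risk $R_\bullet^\lambda$ is defined in the same way, with loss $(M(X)-f(\lambda))^2$.

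**Remark 2.2.** The infimum allows an unbounded-DP mechanism to be tuned to the true $n$, which makes our lower bounds stronger. Each of our unbounded upper bounds is attained by a single mechanism that is not told $n$ (Lemma A.3).

## 3 Minimax rates under the two frameworks

### 3.1 Integrated error under pure DP

Our main result is the following.

**Theorem 3.1.** *Let $\beta>1/2$ and $1/n\le\epsilon\le1$. Then*
$$R_U(n,\epsilon,0)\asymp n^{-\frac{2\beta}{2\beta+1}}+(n\epsilon)^{-\frac{4\beta}{2\beta+3}},$$
*whereas*
$$n^{-\frac{2\beta}{2\beta+1}}+(n\epsilon)^{-\frac{2\beta}{\beta+1}}\ \lesssim\ R_B(n,\epsilon,0)\ \lesssim\ n^{-\frac{2\beta}{2\beta+1}}+(n\epsilon/\ell^3)^{-\frac{2\beta}{\beta+1}}.$$

The first term is the classical non-private rate. To interpret the second, suppose that $K$ autocovariances are estimated. The squared error due to privacy is $K^2/(n\epsilon)^2$ under bounded DP and $K^3/(n\epsilon)^2$ under unbounded DP. Intuitively, a replacement alters about $K$ of the products $X_tX_{t+k}$ with $k\le K$. An insertion changes the lag of every pair that straddles it, and there are about $K^2$ such pairs.

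**Example 3.2.** Let $\epsilon=n^{-c}$. Bounded DP retains the non-private rate when $c<\beta/(2\beta+1)$. Unbounded DP retains it if and only if $c\le(2\beta-1)/(4\beta+2)$, a threshold that tends to zero as $\beta\downarrow1/2$. For every larger $c<1$, the ratio $R_U/R_B$ grows polynomially. With $\beta=1$ and $\epsilon=n^{-1/4}$, for instance, $R_B\asymp n^{-2/3}$ and $R_U\asymp n^{-3/5}$.

### 3.2 Integrated error under approximate DP

Lower bounds for pure DP often disappear when $\delta>0$. This one does not.

**Theorem 3.3.** *Let $\beta>1$, $1/n\le\epsilon\le1$ and $0\le\delta\le\epsilon$. Then*
$$R_U(n,\epsilon,\delta)\approx n^{-\frac{2\beta}{2\beta+1}}+(n\epsilon)^{-\frac{4\beta}{2\beta+3}},\qquad R_B(n,\epsilon,\delta)\approx n^{-\frac{2\beta}{2\beta+1}}+(n\epsilon)^{-\frac{2\beta}{\beta+1}}.$$

The lower bounds use privacy only through (1). They therefore apply to any privacy definition that implies (1), including Gaussian DP with parameter $\epsilon$.

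### 3.3 Error at a single frequency

An insertion shifts the phase of the component at frequency $\lambda$ by $\lambda$. One might therefore expect the long-run variance $f(0)$ to escape the extra cost, and it does.

**Theorem 3.4.** *Let $\beta\ge1$, $1/n\le\epsilon\le1$ and $0\le\delta\le\epsilon$. For every fixed $\lambda\in[0,\pi]$,*
$$R_B^\lambda\approx R_U^0\approx n^{-\frac{2\beta-1}{2\beta}}+(n\epsilon)^{-\frac{2\beta-1}{\beta}}.$$
*For every fixed $\lambda\in(0,\pi]$,*
$$R_U^\lambda\approx n^{-\frac{2\beta-1}{2\beta}}+(n\epsilon)^{-\frac{4\beta-2}{2\beta+1}}.$$
*The upper bounds are attained in polynomial time by $\epsilon$-DP mechanisms.*

## 4 Transportation by insertions and deletions

Moving $N(m,I_K)$ to $N(0,I_K)$ by replacements costs about $\sum_i|m_i|$ when the entries of $m$ are small. This can be as large as $\sqrt K|m|$. If $m$ oscillates, in the sense that it is a sequence of differences, then insertions and deletions remove the factor $\sqrt K$.

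**Proposition 4.1.** *Let $K\ge2$, $v\in\mathbb R^{K+1}$ and $m_i=v_i-v_{i+1}$. For an absolute constant $C$,*
$$W_U\big(N(m,I_K),N(0,I_K)\big)\le C\big(|v|+|v|^2\log K\big).$$

The proof rests on the fact that cyclically rotating an interval of any length takes two edits and preserves white noise. Applying the proposition block by block gives a bound for stationary processes.

**Theorem 4.2.** *Let $K\ge2$, let $\eta$ be a real sequence supported on $\{K+1,\dots,2K-1\}$, and put*
$$\theta_k=\eta_k-\eta_{k-1},\qquad g(\lambda)=2\sum_{k\ge1}\theta_k\cos k\lambda.$$
*If $\|g\|_\infty\le1/2$, then for an absolute constant $C$,*
$$W_U(P_{1+g},P_1)\le Cn\Big(\frac{|\eta|}{\sqrt K}+|\eta|^2\log K+\|g\|_4^2\Big).$$

In our applications the first term dominates and $|\eta|\asymp\|g\|$. The theorem then improves on (2) by a factor of $\sqrt K$.

**Remark 4.3.** These inequalities compare sequences of the same length. The extra cost of unbounded DP thus comes from hiding the relative positions of the entries. By Lemma A.3, hiding the total length as well costs only a constant factor.

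## 5 Discussion

Minimax rates proved under bounded DP need not survive the passage to unbounded DP. For ordered data, the choice of neighbors affects the rate of convergence, the optimal number of lags, and the budget at which privacy stops being free.

Several questions remain. The gap over $\mathcal F$ requires $\epsilon\to0$, and we do not determine the rates for $\beta\le1/2$. The integrated rates under approximate DP are left open for $1/2<\beta\le1$. We have not removed the logarithms outside the unbounded rate of Theorem 3.1. Finally, the mechanisms for that theorem search an exponentially large set and use the value of $\beta$, so efficient and adaptive versions would be of interest.

## References

- Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- Andersson, J. D., Chaturvedi, A., Henzinger, M. and Safavi, R. (2026). Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727.
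- Awan, J., Barrientos, A. F. and Ju, N. (2024). Statistical inference for privatized data with unknown sample size. arXiv:2406.06231.
- Bun, M., Kamath, G., Steinke, T. and Wu, Z. S. (2019). Private hypothesis selection. *NeurIPS*.
- Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.
- Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Feldman, J. (1976). New K-automorphisms and a problem of Kakutani. *Israel J. Math.* 24.
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
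- Issartel, Y. and Roueff, F. (2026). On the privacy cost for dependent Gaussian data: spectral density estimation under local differential privacy. arXiv:2608.24847.
- Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T. and Ullman, J. (2023). A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
- Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. *TCC*.
- Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67.
- Kroll, M. (2024). Nonparametric spectral density estimation under local differential privacy. *Stat. Inference Stoch. Process.* 27.
- Kulesza, A., Suresh, A. T. and Wang, Y. (2024). Mean estimation in the add-remove model of differential privacy. arXiv:2312.06658.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.
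- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## A Proofs and technical lemmas

### A.1 Transportation inequalities

Let $B=\{1,\dots,K\}$, $m\in\mathbb R^K$ and $v\in\mathbb R^{K+1}$. For now, $m$ and $v$ are unrelated. Write $\mathbb E_m$ for expectation under $x\sim N(m,I_K)$. For $S\subset B$ put
$$\Lambda_S=\exp\big(\langle m_S,x_S\rangle-|m_S|^2/2\big),\qquad\psi_i=(x_i-m_i)\Lambda_{\{i\}}.$$

Bisect $B$ repeatedly down to singletons, obtaining a binary tree of intervals of depth $\lceil\log_2K\rceil$. For the root set $\omega_B=1$ and $b_B=1$. For any other node $I$, with sibling $I'$, set
$$\omega_I=(\Lambda_{I'}-1)\Lambda_{B\setminus(I\cup I')},\qquad b_I=|m_{I'}|.$$
The weight $\omega_I$ does not depend on $x_I$, and $\mathbb E_0|\omega_I|\le b_I$ by Pinsker's inequality.

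We use the following *moves* $e$, two for each node $I=\{p,\dots,q\}$ and one for each site $i$. To redraw a coordinate is to replace it by an independent $N(0,1)$ variable.

| New point $x^e$ | $c_e$ | $\xi_e$ | $b_e$ | $n_e$ |
|---|---|---|---|---|
| move $x_p$ to the end of $I$ | $\omega_I$ | $\langle v_I,x_I\rangle$ | $b_I$ | $q-p+1$ |
| redraw $x_q$ | $\omega_Ix_q$ | $v_p-v_{q+1}$ | $b_I$ | $q-p+1$ |
| redraw $x_i$ | $(\psi_i-x_i)\Lambda_{B\setminus\{i\}}$ | $v_i-v_{i+1}$ | $\lvert m_i\rvert$ | $1$ |

For every move, $d_U(x,x^e)\le2$, and $x^e$ is white noise under $\mathbb E_0$. Also $\mathbb E_0|c_e|\lesssim b_e$. For the last row this follows from
$$\psi_i-x_i=\int_0^{m_i}\big((x_i-t)^2-1\big)e^{tx_i-t^2/2}\,dt.\tag{3}$$

**Lemma A.1.** *For every bounded measurable $\varphi$,*
$$\mathbb E_m\Big[\varphi(x)\sum_{i\in B}(v_i-v_{i+1})(x_i-m_i)\Big]=\sum_e\mathbb E_0\big[(\varphi(x)-\varphi(x^e))\,c_e\,\xi_e\big].$$

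*Proof.* The left side equals $\mathbb E_0[\varphi\sum_i(v_i-v_{i+1})\psi_i\Lambda_{B\setminus\{i\}}]$. Telescoping from the root to the leaf $i$ gives $\Lambda_{B\setminus\{i\}}=\sum_{I\ni i}\omega_I$. The sum that multiplies $\varphi$ is therefore
$$\sum_I\omega_I\sum_{i\in I}(v_i-v_{i+1})x_i+\sum_i(v_i-v_{i+1})(\psi_i-x_i)\Lambda_{B\setminus\{i\}}.$$
Let $\sigma$ move $x_q$ to the front of $I=\{p,\dots,q\}$. Then
$$\sum_{i\in I}(v_i-v_{i+1})x_i=\langle v_I,x_I\rangle-\langle v_I,(\sigma x)_I\rangle+(v_p-v_{q+1})x_q.$$
The map $\sigma$ preserves white noise and leaves $\omega_I$ unchanged. Changing variables in the middle term thus gives the first row of the table.

In the other two rows, $c_e\xi_e$ integrates to zero over the redrawn coordinate, and $x^e$ does not depend on the old value of that coordinate. Hence $\mathbb E_0[\varphi(x^e)c_e\xi_e]=0$, and this term may be subtracted. ∎

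*Proof of Proposition 4.1.* Let $F$ be 1-Lipschitz for $d_U$, so that $F$ is bounded on $\mathbb R^K$. We have
$$\mathbb E_mF-\mathbb E_0F=\int_0^1\mathbb E_{tm}\big[F(x)\langle m,x-tm\rangle\big]\,dt.$$
Apply Lemma A.1 with mean $tm$, and put $w_I=\sum_{i\in I}(v_i^2+v_{i+1}^2)$. Since $|F(x)-F(x^e)|\le2$ and $\omega_I$ is independent of $x_I$, the integrand is at most a constant times
$$\sum_Ib_I\sqrt{w_I}+|m|^2.$$
The root contributes at most $\sqrt2|v|$. Nodes at a given depth are disjoint, so by Cauchy–Schwarz each other depth contributes at most $\sqrt2|m||v|$. The result follows from $|m|\le2|v|$. ∎

*Proof of Theorem 4.2.* Let $H_r$ be the law under which the first $rK$ coordinates are white noise, independent of the remaining ones, which have spectral density $1+g$. Then $H_0=P_{1+g}$. Since $g$ has no coefficients at lags $0,\dots,K$, we have $H_r=P_1$ for $r=\lceil n/K\rceil-1$. It suffices to bound $W_U(H_{r-1},H_r)$ for these at most $n/K$ steps.

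Let $V$ consist of the coordinates after the $r$th block of length $K$. Let $\Sigma\succeq I/2$ be its covariance. Let $\Theta=(\theta_{j-i})$, with $i$ in the block and $j$ indexing $V$. The laws $H_{r-1}$ and $H_r$ agree off the block. Given all other coordinates, the block has law $N(0,I)$ under $H_r$, and law $N(m,I-\Gamma)$ under $H_{r-1}$, where
$$m=\Theta\Sigma^{-1}V,\qquad\Gamma=\Theta\Sigma^{-1}\Theta^\top.$$
A 1-Lipschitz function remains 1-Lipschitz in the block when the other coordinates are fixed. Therefore
$$W_U(H_{r-1},H_r)\le\mathbb E\,W_U\big(N(m,I-\Gamma),N(m,I)\big)+\mathbb E\,W_U\big(N(m,I),N(0,I)\big).$$

For the first term, $0\preceq\Gamma\preceq2\Theta\Theta^\top\preceq2T$, where $T$ is the $K\times K$ Toeplitz matrix with symbol $g^2$. Hence $\|\Gamma\|_{\rm op}\le1/2$ and $\|\Gamma\|_F\le2\sqrt K\|g\|_4^2$. Marton's inequality bounds the term by $2K\|g\|_4^2$.

For the second, put $v_i=\sum_j\eta_{j-i}(\Sigma^{-1}V)_j$. Then $m_i=v_i-v_{i+1}$ and $\mathbb Ev_i^2\le2|\eta|^2$. Proposition 4.1 bounds the term by $C(\sqrt K|\eta|+K|\eta|^2\log K)$. Summing over the steps completes the proof. ∎

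### A.2 Lower bounds in Theorem 3.1

We use a transportation form of the packing argument (Hardt and Talwar, 2010; Acharya et al., 2021).

**Lemma A.2.** *Let $M$ be $\epsilon$-DP for $d_\bullet$, and let $A_1,\dots,A_N$ be disjoint. Suppose that for each $j$ we have $W_\bullet(Q_j,Q_0)\le w$, and that $M(X)\in A_j$ with probability at least $7/8$ when $X\sim Q_j$. Then $N\le7e^{2\epsilon w}$.*

*Proof.* Let $\varphi(x)=P(M(x)\in A_j)$, $t=4(\epsilon w+1)$ and $F=\max(\log\varphi,-t)$. The function $F$ is $\epsilon$-Lipschitz. Since $Q_j(\varphi\ge1/2)\ge3/4$, we have $\mathbb E_{Q_j}F\ge-\log2-t/4$. By Jensen's inequality,
$$\mathbb E_{Q_0}\varphi+e^{-t}\ge\exp(\mathbb E_{Q_0}F)\ge\tfrac12e^{-2\epsilon w-1}.$$
Thus $\mathbb E_{Q_0}\varphi\ge e^{-2\epsilon w}/7$. Now sum over $j$. ∎

For even $K$, let $a=c_0K^{-\beta-1/2}$. For $h\in\mathbb R^{K/2}$, let $\eta^h_{K+2j-1}=h_j$, with all other entries zero. Define $\theta^h$ and $g_h$ from $\eta^h$ as in Theorem 4.2. The map $h\mapsto g_h$ is linear, and $\|g_h\|=2|h|$. We fix $c_0$ small enough that
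$$\|g_h\|_\infty\le2Ka\le\tfrac12\quad\text{and}\quad1+g_h\in\mathcal F\qquad\text{for all }h\in[-a,a]^{K/2}.$$

If $h$ is uniform on $\{\pm a\}^{K/2}$, then $g_h(\lambda)$ is a Rademacher sum with variance at most $8Ka^2$. Hence $\mathbb E\|g_h\|_4^4\lesssim K^{-4\beta}$, and at least half of these vectors satisfy $\|g_h\|_4^2\lesssim K^{-2\beta}$.

A Hamming ball of radius $K/8$ contains at most a fraction $e^{-K/16}$ of the cube. We can therefore select $N\ge e^{K/16}/2$ such vectors with $\|g_h-g_{h'}\|\gtrsim K^{-\beta}$ for all distinct pairs. By (2), Theorem 4.2 and $\beta>1/2$, each selected vector satisfies
$$\mathrm{KL}(P_{1+g_h}\|P_1)\lesssim nK^{-2\beta},\qquad W_B(P_{1+g_h},P_1)\lesssim nK^{-\beta},\qquad W_U(P_{1+g_h},P_1)\lesssim nK^{-\beta-1/2}.$$

An estimator whose risk is a sufficiently small multiple of $K^{-2\beta}$ identifies $h$ with probability at least $7/8$. For a large constant $C$, this is impossible in each of the following cases:

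- $K\ge Cn^{1/(2\beta+1)}$, for any estimator, by Fano's inequality.
- $K\ge C(n\epsilon)^{1/(\beta+1)}$, under bounded $\epsilon$-DP, by Lemma A.2.
- $K\ge C(n\epsilon)^{2/(2\beta+3)}$, under unbounded $\epsilon$-DP, by Lemma A.2.

Taking the smallest such even $K$ in each case gives the lower bounds. ∎

### A.3 Upper bounds in Theorem 3.1

We first remove the need to know $n$, by a private underestimate as in Kamath et al. (2023).

**Lemma A.3.** *Suppose that for each $k$, the mechanism $M_k$ on $\mathbb R^k$ has bounded loss and satisfies*
$$P(M_k(x)\in A)\le e^{\epsilon d_U(x,x')/4}P(M_k(x')\in A).$$
*Then there is a single unbounded $\epsilon$-DP mechanism whose risk at every $n$ is at most the largest risk of $M_k$ over $n/8\le k\le n$, plus $O(e^{-n\epsilon/4})$.*

*Proof.* Release $n_{\rm dp}=n+\mathrm{Laplace}(2/\epsilon)$, and let $k=\max(1,\lfloor n_{\rm dp}/2\rfloor)$. Apply $M_k$ to the first $k$ entries, padding with zeros if necessary. For fixed $k$, neighbors give inputs at distance at most 2, so the composition is $\epsilon$-DP. With probability $1-e^{-n\epsilon/4}$ we have $|n_{\rm dp}-n|\le n/2$, and then $n/8\le k\le n$. ∎

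The extra term is $O((n\epsilon)^{-2})$, which is dominated by every rate in Section 3. We may therefore work on $\mathbb R^n$.

Both constructions below use a $K^{-\beta}$-net $\mathcal N\subset\mathcal F$. The standard entropy bound for Sobolev ellipsoids allows $\log|\mathcal N|\lesssim K$. Let $f^*\in\mathcal N$ be nearest to the true $f$.

Given a criterion $L(x,f')$ that is $\Delta$-Lipschitz in $x$, the exponential mechanism (McSherry and Talwar, 2007) selects $\hat f\in\mathcal N$ with probability proportional to $\exp(-\epsilon L(x,\hat f)/(8\Delta))$. Its output probabilities change by a factor of at most $e^{\epsilon d(x,x')/4}$. With probability at least $1-e^{-K}$,
$$L(x,\hat f)\le L(x,f^*)+C\Delta K/\epsilon.\tag{4}$$
In each case we prove that the risk is $O(K^{-2\beta})$. We may assume that $K$ exceeds any given constant, since otherwise a constant estimator suffices.

**Unbounded DP.** Take $K=\lfloor\min\{n^{1/(2\beta+1)},(n\epsilon)^{2/(2\beta+3)}\}\rfloor$. We apply minimum distance estimation (Yatracos, 1985; Bun et al., 2019) to sliding windows.

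Let $Q_f=N(0,\Sigma_f)$ be the law of $2K$ consecutive observations. For $f',f''\in\mathcal F$, Theorem 1.1 of Devroye et al. (2018) gives
$$\mathrm{TV}(Q_{f'},Q_{f''})\asymp\min\{1,\|\Sigma_{f'}-\Sigma_{f''}\|_F\},\tag{5}$$
because the eigenvalues of both matrices lie in $[1/2,2]$. Moreover,
$$K\sum_{|k|\le K}(\gamma_k'-\gamma_k'')^2\le\|\Sigma_{f'}-\Sigma_{f''}\|_F^2\le2K\|f'-f''\|^2.\tag{6}$$

Let $\mathcal A$ consist of the sets on which the density of $Q_{f'}$ exceeds that of $Q_{f''}$, for $f',f''\in\mathcal N$. Let $\hat Q(A)$ be the fraction of the $n-2K+1$ windows of length $2K$ that lie in $A$. Set
$$L(x,f')=\max_{A\in\mathcal A}|\hat Q(A)-Q_{f'}(A)|.$$
One edit changes the number of windows in $A$ by at most $2K$, so we may take $\Delta\asymp K/n$.

To control $\hat Q(A)$, write $X=Y+Z/\sqrt2$, where $Z$ is white noise and $Y$ is an independent Gaussian vector with covariance at most $2I$. Consider the windows whose starting points have a given residue modulo $2K$. They are disjoint, and their number is $N\asymp n/K$.

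Given $Y$, their indicators are independent. The conditional mean of each is $O(1)$-Lipschitz in the corresponding window of $Y$, by Pinsker's inequality. Hoeffding's inequality and Gaussian concentration thus show that their average is sub-Gaussian about $Q_f(A)$, with variance proxy $O(1/N)$. The same holds for $\hat Q(A)$, which is a convex combination of these averages. A union bound gives
$$\max_{A\in\mathcal A}|\hat Q(A)-Q_f(A)|\lesssim K/\sqrt n$$
with probability at least $1-e^{-K}$.

Combining this with (4)–(6), with probability at least $1-2e^{-K}$,
$$\mathrm{TV}(Q_{\hat f},Q_{f^*})\le L(X,\hat f)+L(X,f^*)\lesssim K^{1/2-\beta}+\frac K{\sqrt n}+\frac{K^2}{n\epsilon}\lesssim K^{1/2-\beta}.$$
Since $\beta>1/2$ and $K$ is large, (5) gives $\|\Sigma_{\hat f}-\Sigma_{f^*}\|_F\lesssim K^{1/2-\beta}$. Using (6) for lags up to $K$ and the definition of $\mathcal F$ for the others, we obtain $\|\hat f-f\|^2\lesssim K^{-2\beta}$. The exceptional event adds $O(e^{-K})$ to the risk.

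**Bounded DP.** For $u=(u_0,\dots,u_{K-1})$, let $T_u$ be the $n\times n$ matrix with $(i,j)$ entry $u_{j-i}$ if $0\le j-i<K$, and zero otherwise. The next lemma is a one-sided relative of the restricted isometry bound of Krahmer et al. (2014).

**Lemma A.4.** *Let $X$ be centered Gaussian with covariance at most $2I$, and let $2\le K\le n$. With probability at least $1-n^{-10}$, we have $\max_i|X_i|\le C\sqrt\ell$ and, for all $u\in\mathbb R^K$ and $S\subset\{1,\dots,n\}$,*
$$|(T_uX)_S|+|(T_u^\top X)_S|\le C\ell^{5/2}|u|\sqrt{|S|+K}.$$

*Proof.* The bound on $\max_i|X_i|$ is standard. Let $\phi_1,\dots,\phi_K$ be the real orthonormal Fourier basis of $\mathbb R^K$. The usual bound on the Dirichlet kernel gives, for all $\lambda$,
$$\sum_j\Big|\sum_t\phi_j(t)e^{it\lambda}\Big|\lesssim\ell\sqrt K.$$
Call $k^{-1/2}\sum_{j\in J}\pm\phi_j$, with $|J|\le k$, an atom of order $k$. There are at most $(2K+1)^k$ such atoms, and each atom $u$ satisfies $|u|\le1$ and $\|T_u\|_{\rm op}\lesssim\ell\sqrt{K/k}$.

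For a fixed atom, $\max_{|S|=r}|(T_uX)_S|$ has mean $O(\sqrt{r\ell})$ and is $\|T_u\|_{\rm op}$-Lipschitz in $X$. Apply Gaussian concentration at deviation $C\|T_u\|_{\rm op}\sqrt{k\ell}$, and take a union bound over $k$, $r$ and the atoms. All these maxima are then $O(\ell^{3/2}\sqrt{r+K})$. The same argument applies to $T_u^\top$.

Finally, sort the Fourier coefficients of a unit vector by decreasing magnitude. Group those of ranks $k,\dots,2k-1$, for $k=1,2,4,\dots$. There are $O(\ell)$ groups, and each lies in the convex hull of the atoms of order $k$. The claim follows. ∎

Take $K=\lfloor\min\{n^{1/(2\beta+1)},(n\epsilon/\ell^3)^{1/(\beta+1)}\}\rfloor$. Let $\gamma(f)=(\gamma_0,\dots,\gamma_{K-1})$, and define $\hat\gamma(x)$ by $n\langle u,\hat\gamma(x)\rangle=x^\top T_ux$. Its $k$th coordinate has variance $O(1/n)$ and bias $-k\gamma_k/n$, so $\mathbb E|\hat\gamma(X)-\gamma(f)|^2\lesssim K/n$.

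Let $G$ be the compact set on which the conclusions of Lemma A.4 hold. For $z,z'\in G$,
$$n\langle u,\hat\gamma(z)-\hat\gamma(z')\rangle=\langle z-z',\,T_uz+T_u^\top z'\rangle.$$
Applying the lemma on the support of $z-z'$ gives $|\hat\gamma(z)-\hat\gamma(z')|\le\Delta(d_B(z,z')+K)$ with $\Delta=C\ell^3/n$. We use a Lipschitz extension, in the spirit of Kasiviswanathan et al. (2013):
$$L(x,f')=\min_{z\in G}\big\{|\hat\gamma(z)-\gamma(f')|+\Delta\,d_B(x,z)\big\}.$$
This criterion is $\Delta$-Lipschitz, and for $x\in G$ it is within $\Delta K$ of $|\hat\gamma(x)-\gamma(f')|$. By (4), the risk is at most a constant times
$$K^{-2\beta}+\frac Kn+\frac{K^2\ell^6}{(n\epsilon)^2}+e^{-K}+n^{-10}\lesssim K^{-2\beta}.$$
This completes the proof of Theorem 3.1. ∎

### A.4 Proof of Theorem 3.3

The upper bounds follow from Theorem 3.1, and the non-private lower bound was proved in Section A.2. For the privacy terms we may assume that $n$ is large. We combine Lemma A.1 with the fingerprinting method (Bun et al., 2014; Cai et al., 2023).

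Let $K$ be the least even integer above $\ell^{C_1}(n\epsilon)^{2/(2\beta+3)}$ in the unbounded case, and above $\ell^{C_1}(n\epsilon)^{1/(\beta+1)}$ in the bounded case. Here $C_1$ is large, and the implicit constants below do not depend on it. For large $n$ we have $K\le\sqrt n$.

**Step 1: what accuracy implies.** Use $a$, $\eta^h$, $\theta^h$ and $g_h$ from Section A.2. Give the $h_j$ independent densities $\nu(t)\propto(a^2-t^2)^2$ on $[-a,a]$. Set $\kappa=Ca\sqrt{K\ell}$ and $f_h=1+\kappa+g_h\in\mathcal F$. Hoeffding's inequality on a grid of $K^2$ frequencies shows that $\|g_h\|_\infty\le\kappa$ with prior probability at least $1-n^{-10}$.

Suppose that a mechanism has risk at most $cK^{-2\beta}$. Orthogonal projection gives an estimate $\hat h$ with $\mathbb E|\hat h-h|^2\lesssim cKa^2$. Let $u\in\{\pm1\}^{K/2}$ be its vector of signs, and let $p(u\mid x)$ be the law of $u$. By Markov's inequality, the expected fraction of incorrect signs tends to zero with $c$.

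The score $-\nu'/\nu$ has the sign of its argument. Its absolute mean and its $L^2$ norm are both of order $1/a$. Define $D(h)=\sum_j\partial_{h_j}\mathbb E_{f_h}u_j$. For small $c$, integration by parts and Cauchy–Schwarz give
$$\mathbb ED(h)=\sum_j\mathbb E\Big[-u_j\frac{\nu'(h_j)}{\nu(h_j)}\Big]\gtrsim\frac Ka\asymp K^{\beta+3/2}.\tag{7}$$

**Step 2: a formula for $D(h)$.** The Fisher information for each $h_j$ is $O(n)$, so $|D(h)|\lesssim K\sqrt n$ always. It therefore suffices to bound $D(h)$ when $\|g_h\|_\infty\le\kappa$.

In that case $X=Z+m$, where $Z$ is white noise and $m$ is an independent Gaussian process with spectral density $\kappa+g_h\ge0$. The derivative of a Gaussian density with respect to an off-diagonal covariance is its mixed derivative $\partial_i\partial_j$. Applying this derivative to the density of $Z$ gives
$$D(h)=\mathbb E\sum_{i<j}\theta^u_{j-i}Z_iZ_j=\mathbb E\sum_i(v_i^u-v_{i+1}^u)Z_i,\qquad v_i^u=\sum_{j\le n}\eta^u_{j-i}Z_j.\tag{8}$$
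We condition on $m$ and assume $\max_i|m_i|\lesssim\sqrt{\kappa\ell}$. The complementary event has probability at most $n^{-10}$ and contributes $O(1)$ to (8).

**Step 3: unbounded DP.** Split the indices into consecutive blocks $B$ of length $K$. A final shorter block contributes zero to (8). Since $\beta>1$, we have $|m_B|^2\lesssim K^{1-\beta}\ell^{3/2}$, and hence $|m_B|\le1/\ell$ for large $C_1$.

The variables $v_i^u$ used by block $B$ depend only on the next two blocks. Condition on the coordinates outside $B$ and apply Lemma A.1 to $\varphi=p(u\mid\cdot)$ for each $u$. The contribution of $B$ to (8) becomes
$$\sum_e\sum_u\mathbb E_0\big[(p(u\mid x)-p(u\mid x^e))\,c_e\,\xi_e^u\big].\tag{9}$$
Here $x_B$ is white noise under $\mathbb E_0$, and the other coordinates keep their law.

Put $t_e=C\ell\sqrt{Kn_e}$. Call $B$ *bad for $u$* at $x$ if $|\xi_e^u(x)|>t_e$ for some move, or if $|\xi_e^u(\sigma x)|>t_e$ for some rotation move, with $\sigma$ as in Lemma A.1. For fixed $u$, each of these quantities is a Gaussian polynomial of degree at most two with second moment $O(Kn_e)$. For large $C$, the block is therefore bad for $u$ with probability at most $n^{-2}$.

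These events are independent across blocks whose indices agree modulo 3. Thus the probability that some $u$ has at least $3K$ bad blocks is at most $3\cdot2^{K/2}n^{-K}$. If $\pi_B$ is the probability that $B$ is bad for the released $u$, it follows that
$$\sum_B\pi_B\lesssim K.\tag{10}$$

Split each term of (9) according to whether $|\xi_e^u|\le t_e$. By (1), the part where this holds is $\lesssim\epsilon b_et_e$.

For the other part, we use moments of order $2\ell$ under $\mathbb E_0$. Since $|m_B|\le1/\ell$, formula (3) and the analogous integral formula for $\Lambda_{I'}-1$ give $\|c_e\|_{L^{2\ell}}\lessapprox b_e$. Summing over the $K/2$ coordinates of $u$ gives $\|\max_u|\xi_e^u|\|_{L^{2\ell}}\lessapprox K\sqrt{n_e}$.

If $|\xi_e^u(x)|>t_e$, then $B$ is bad for $u$ at both $x$ and $x^e$, and these two points have the same law. Let $\pi_B^0$ be the analogue of $\pi_B$ under $\mathbb E_0$. Hölder's inequality bounds the second part, up to logarithmic factors, by
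$$b_eK\sqrt{n_e}\,(\pi_B^0)^{1-1/\ell}.$$
The likelihood ratio $1/\Lambda_B$ has bounded $L^\ell$ norm under the true law, so $\pi_B^0\lesssim\pi_B^{1-1/\ell}$. Also $y^{1-1/\ell}\lesssim y+n^{-10}$ for $0\le y\le1$. Hence the second part is $\lessapprox b_eK\sqrt{n_e}(\pi_B+n^{-10})$.

As in Proposition 4.1, $\sum_eb_e\sqrt{n_e}\lesssim\sqrt K(1+\ell|m_B|)\lesssim\sqrt K$. Summing over moves and blocks and using (10), we find
$$D(h)\lessapprox\frac nK\cdot\epsilon K+K^{3/2}\cdot K=n\epsilon+K^{5/2}.$$
Since $\beta>1$, this contradicts (7) when $C_1$ is large.

**Step 4: bounded DP.** Let $\zeta_i^u=v_i^u-v_{i+1}^u$, and let $X^i$ be $X$ with $Z_i$ redrawn. Then (8) equals
$$\sum_i\sum_u\mathbb E\big[(p(u\mid X)-p(u\mid X^i))Z_i\zeta_i^u\big].$$
Put $t=C'\ell^{5/2}\sqrt K$ with $C'$ large. By (1), the terms with $|\zeta_i^u|\le t$ contribute $\lesssim n\epsilon t$.

Apply Lemma A.4 to $Z$, with $2K+1$ in place of $K$. Outside an event of probability $n^{-10}$, every $u$ has at most $2K+1$ indices with $|\zeta_i^u|>t$. The sum of $(1+|Z_i|)|\zeta_i^u|$ over these indices is then $\lessapprox K^{3/2}$. This bounds the remaining terms involving $X$. It also bounds those involving $X^i$, because $(X^i,\zeta_i^u)$ is independent of $Z_i$ and has the law of $(X,\zeta_i^u)$. The exceptional event contributes $O(1)$ by Cauchy–Schwarz. Thus
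$$D(h)\lessapprox n\epsilon\sqrt K+K^{3/2},$$
which again contradicts (7).

In both cases the minimax risk is at least $cK^{-2\beta}$, as claimed. ∎

### A.5 Proof of Theorem 3.4

**Lower bounds.** By (1), the output laws under $P_{1+g}$ and $P_1$ are within $2\epsilon W_\bullet(P_{1+g},P_1)$ in total variation. If either this quantity or $\mathrm{KL}(P_{1+g}\|P_1)$ is at most $1/2$, Le Cam's two-point method gives risk $\gtrsim g(\lambda)^2$. Let $K$ be large and $a=cK^{-\beta-1/2}$ with $c$ small. Both perturbations below then satisfy $\|g\|_\infty\le1/2$ and $1+g\in\mathcal F$.

First let $g$ have coefficient $a\cos k\lambda$ at each lag with $K<|k|\le2K$. Then $g(\lambda)\gtrsim K^{1/2-\beta}$ and $\|g\|\lesssim K^{-\beta}$. By (2) and $W_U\le2W_B$, we may take $K\asymp n^{1/(2\beta)}$ or $K\asymp(n\epsilon)^{1/\beta}$. This proves the first lower bound in both frameworks, at every frequency.

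For $\lambda\in(0,\pi]$, take $\eta_k=a(\cos k\lambda-\cos(k+1)\lambda)$ for $K<k<2K$ in Theorem 4.2. Summation by parts gives
$$g(\lambda)=8a\sin^2(\lambda/2)\sum_{K<k<2K}\sin^2\big((k+\tfrac12)\lambda\big)\gtrsim K^{1/2-\beta}.$$
We have $|\eta|\lesssim K^{-\beta}$ and $\|g\|_4^2\le\|g\|_\infty\|g\|\lesssim K^{1/2-2\beta}$. Since $\beta\ge1$, it follows that $W_U(P_{1+g},P_1)\lesssim nK^{-\beta-1/2}$. Taking $K\asymp(n\epsilon)^{2/(2\beta+1)}$ proves the second lower bound.

**Upper bounds.** We may assume $n\ge8$. Let $1\le K\le n/8$, and clamp each entry to $[-\tau,\tau]$, where $\tau=C\sqrt\ell$. For each $t$ at the center of a complete window of length $4K+1$, form
$$A_t=\sum_{|j|\le K}x_{t+j}e^{ij\lambda},\qquad A_t'=\sum_{|j|\le2K}x_{t+j}e^{ij\lambda},$$
and project both onto the disc of radius $\tau\sqrt K$. Define
$$T(x)=\frac{1}{(2K+1)(n-4K)}\sum_t\operatorname{Re}\big(A_t\overline{A_t'}\big).$$

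With probability at least $1-n^{-10}$, no clamping or projection occurs. The unclamped statistic has mean $\sum_kw_k\gamma_ke^{ik\lambda}$, where $0\le w_k\le1$ and $w_k=1$ for $|k|\le K$. Its bias is therefore $O(K^{1/2-\beta})$. It is a quadratic form with bandwidth $3K$ and entries $O(1/n)$, so its variance is $O(K/n)$.

The sensitivity $\Delta$ of $T$ is bounded as follows.

- A replacement changes $O(K)$ summands by $O(\tau^2\sqrt K)$ each, so $\Delta\lesssim\ell\sqrt K/n$ under bounded DP.
- For an insertion, match windows by their central entries. One summand is new and $O(K)$ are changed. Each has size $O(\tau^2K)$, so $\Delta\lesssim\ell K/n$ under unbounded DP.
- If $\lambda=0$, an insertion changes each matched $A_t$ and $A_t'$ by at most $2\tau$, since a window gains at most one entry and loses at most one. In this case $\Delta\lesssim\ell\sqrt K/n$ under unbounded DP as well.

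Release $T+\mathrm{Laplace}(4\Delta/\epsilon)$, projected onto $[1/2,2]$. The risk is at most a constant times
$$K^{1-2\beta}+K/n+\Delta^2/\epsilon^2.$$
Optimizing over $K$, and applying Lemma A.3 in the unbounded case, gives the stated rates. ∎
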